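# OPTIMAL FACE IDENTIFICATION BELOW THE VERTEX GAP IN BOUNDED VARIABLE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Williams, El-Bakry, and Tapia showed that a weighted projection of an interior-point iterate respects the bounds of a linear program under two hypotheses. The optimal partition must be known, and the duality gap must be small relative to certain matrix norms and to the positive components of the solution. For strictly feasible iterates we replace both hypotheses by one: the iterate has a better objective value than every nonoptimal vertex. A deterministic procedure then finds the optimal partition, an optimal vertex, and a relative interior point of the optimal dual face in $O(nm^2L^2+m^3L^3)$ arithmetic operations. Here there are $n$ variables and $m$ equations, and $L\le\log(4n/\gamma)$, where $\gamma$ measures the centrality of the iterate. A relative interior point of the optimal primal face costs a further $O(m^4L^2)$ operations. Degeneracy is allowed. A single projection can fail in this range, but it succeeds once the gap is at most $\gamma/2n$ times the smaller of the primal and dual vertex gaps. Infeasible iterates are treated through the vertex gaps of a penalized problem.

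**Key words.** finite termination, interior-point methods, optimal face, optimal partition, vertex gap, weighted projection

**AMS subject classifications.** 90C05, 90C51, 65K05

## 1. Introduction.

An interior-point method converges to the optimal face without reaching it, so an exact answer requires a separate rounding step. Two kinds of rounding are classical.

The first moves from a feasible iterate to a vertex that is at least as good. It succeeds as soon as the iterate is better than every nonoptimal vertex. On a degenerate problem, however, it yields neither the optimal face nor a dual solution. The second kind projects the iterate onto a guess of the optimal face. It yields a strictly complementary solution, but it may need a far smaller duality gap. For bounded variables, a guarantee of this kind is Theorem 4.1 of Williams, El-Bakry, and Tapia [18].

We show that the optimal face can be identified at the threshold of the first kind and, up to logarithmic factors, at the cost of the second. This is Theorem 4.5, our main result. Its hypothesis involves no matrix norm, no lower bound on the positive components of the solution, and no prior guess of the partition. Theorem 4.1 gives a scale-invariant guarantee for the single projection of [18].

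**1.1. Background.** The problem is

$$\min\{c^Tx:\ Ax=b,\ x+s=u,\ (x,s)\ge0\},\tag{1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m\ge1$ and $u>0$ is finite. Its dual is

$$\max\{b^Ty-u^Tw:\ A^Ty+z-w=c,\ (z,w)\ge0\}.\tag{2}$$

We assume that (1) is feasible. Both problems then attain a common optimal value $\mathrm{opt}$. Put

$$g_p=c^Tx-\mathrm{opt},\qquad g_d=\mathrm{opt}-b^Ty+u^Tw .$$

The *primal vertex gap* $\Delta_p$ is the least positive value of $g_p$ at a vertex of (1). The *dual vertex gap* $\Delta_d$ is the least positive value of $g_d$ at a vertex of (2). An empty minimum is $+\infty$.

**1.2. Algorithmic Framework.** Our procedures read a single iterate of a primal-dual method, such as Algorithm 1 of [18]. Write $\tilde x=(x,s)$ and $\tilde z=(z,w)$. For an iterate with $\tilde x,\tilde z>0$, set

$$G=\tilde x^T\tilde z=2n\mu,\qquad \omega=\min_j\tilde x_j\tilde z_j,\qquad R=2G/\omega,\qquad L=\log R.$$

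We always have $R\ge4n$. The usual centrality condition $\omega\ge\gamma\mu$ gives $R\le4n/\gamma$.

Until Section 4.3 the iterate is strictly feasible for (1) and (2). Costs are counted in exact arithmetic operations and comparisons. For reference, one interior-point iteration with dense $A$ takes $O(nm^2)$ operations.

**1.3. Notation.** Fix a strictly complementary solution $(\tilde x^*,y^*,\tilde z^*)$, which exists by the Goldman–Tucker theorem. The supports $\tilde{\mathcal B}$ of $\tilde x^*$ and $\tilde{\mathcal N}$ of $\tilde z^*$ form the optimal partition of $\{1,\dots,2n\}$. The same information is carried by

$$\mathcal L=\{j:x_j^*=0\},\qquad\mathcal U=\{j:x^*_j=u_j\},\qquad\mathcal F=\{j:0<x_j^*<u_j\}.$$

The optimal primal and dual faces are $\Theta_p$ and $\Theta_d$. The matrix of all the equations in (1) is $\tilde A$, column $j$ of $A$ is $A_j$, and $e$ is a vector of ones. Any solutions of the primal and dual equations, whatever their signs, satisfy

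$$\tilde x^T\tilde z=g_p+g_d,\qquad g_p=\tilde x^T\tilde z^*,\qquad g_d=\tilde z^T\tilde x^*.\tag{3}$$

Section 2 reviews earlier work, and Section 3 collects the lemmas. Section 4 presents the models and proves the theorems. Section 5 gives an example and a consequence, and Section 6 states the limits of the results.

## 2. Historical Overview.

Termination by projection was analyzed by Ye [19, 20] and by Mehrotra and Ye [14]. Potra [15] and Anstreicher, Ji, Potra, and Ye [2] treated infeasible methods. Williams, El-Bakry, and Tapia [18] weight each variable by its distance $d_{jj}$ to the nearer bound. Their Theorem 4.1 assumes that the partition has been guessed correctly and that

$$\min_j d_{jj}>\Big(\frac{\beta\|r^0\|}{2n\mu^0}+\frac{\sqrt{2n}\,\tilde\tau\,\|A_{\mathcal N}\|}{\tilde\xi^*}\Big)\|A_{\mathcal B}^+\|\,G.\tag{4}$$

Here $\mathcal N=\mathcal L$ and $\mathcal B=\mathcal F\cup\mathcal U$, while $\beta,r^0,\mu^0,\tilde\tau$ reflect the starting point and the neighborhood. To obtain $\tilde\xi^*$, maximize each component of $\tilde x_{\tilde{\mathcal B}}$ and $\tilde z_{\tilde{\mathcal N}}$ over the optimal faces and take the least of these maxima.

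Rounding to a vertex needs only $g_p<\Delta_p$. Megiddo [13] showed, however, that in the strongly polynomial sense it is as hard to find an optimal basis from a primal solution alone as to solve a general linear program. Spielman and Teng [16] analyzed termination for perturbed data, where degeneracy has probability zero.

Vavasis and Ye [17] obtained exact termination in a number of iterations that depends only on $A$. The closest predecessor of our main theorem is due to Allamigeon, Dadush, Loho, Natura, and Végh [1]. Below $\Delta_p$, the maximum of each variable over an objective sublevel set is an affine function of the level. Their Theorem 1.4 therefore takes a well-centered point with $G<\Delta_p$ to a strictly complementary solution in $O(n^{1.5}\log n)$ further iterations.

Dadush, Ma, Natura, and Végh [5] improved that approach, and they traverse one nearly straight segment of the central path in matrix multiplication time. With the $O(n)$ segments supplied by [1, Theorem 1.8], the resulting bound is about $n$ products of matrices of order $n$. Our bound for the optimal partition is $nm^2$, up to logarithms, and uses no fast matrix multiplication.

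Strongly polynomial algorithms for general linear programming were announced in 2026; see Li, Tang, and Fang [12] and the work of OpenAI cited there. They need no hypothesis on the gap, but the bound in [12] contains the fiftieth power of the number of inequalities.

Our procedure borrows several ideas.

- Classifying a variable once a bound on it passes a threshold is the principle of the rescaling methods of Chubanov [4] and of Dadush, Végh, and Zambelli [6].
- Jiang [8] amortized cutting plane steps across reductions of dimension.
- Attaching reference values to constraints, and counting the retained constraints by a determinant, follows Atkinson and Vaidya [3].
- Updating a weight only after it has drifted is Karmarkar's device [9].

Lee, Sidford, and Wong [11] obtained a randomized cutting plane method of nearly cubic cost. Our procedure is deterministic and has no centering steps. Its potential contains a term that pays for every update of a weight.

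## 3. Technical Results.

Call a pair $(\tilde x,\tilde z)$ *admissible* if it satisfies the primal and dual equations, with $\tilde x_{\tilde{\mathcal N}}\ge0$ and $\tilde z_{\tilde{\mathcal B}}\ge0$. Define

$$\psi(\tilde x,\tilde z)=\tilde x_{\tilde{\mathcal N}}^T\tilde z_{\tilde{\mathcal N}}-g_p=\tilde x_{\tilde{\mathcal N}}^T(\tilde z-\tilde z^*)_{\tilde{\mathcal N}}=-(\tilde x-\tilde x^*)_{\tilde{\mathcal B}}^T\tilde z_{\tilde{\mathcal B}}.\tag{5}$$

The three expressions agree by (3). Let $\Gamma$ be the largest constant, possibly infinite, such that $|\psi|\le g_pg_d/\Gamma$ for all admissible pairs. It is unchanged by row operations and by rescaling of the variables.

**LEMMA 3.1.** *Every admissible pair satisfies*

$$-g_pg_d/\Delta_d\le\psi\le g_pg_d/\Delta_p.$$

*In particular, $\Gamma\ge\min(\Delta_p,\Delta_d)$.*

*Proof.* Replace the pair by $(\tilde x^*,\tilde z^*)+\varepsilon(\tilde x-\tilde x^*,\tilde z-\tilde z^*)$. This multiplies both $\psi$ and $g_pg_d$ by $\varepsilon^2$, and the new pair is feasible for small $\varepsilon>0$. So we may assume feasibility.

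For fixed $\tilde z$, both sides of the upper bound are affine in $\tilde x$. They vanish at an optimal vertex. At any other vertex, $\psi\le\tilde x^T\tilde z-g_p=g_d\le g_pg_d/\Delta_p$. Hence the bound holds on the whole primal polytope.

For fixed $\tilde x$, the symmetric argument proves the lower bound at every dual vertex. Along a ray of the dual polyhedron no component of $\tilde z$ decreases, so neither $\psi$ nor $g_d$ decreases. This polyhedron is pointed because $A$ has rank $m$. The lower bound follows. □

The next lemma serves the single projection.

**LEMMA 3.2.** *For a strictly feasible iterate, let $\theta=g_pg_d/(\Gamma\omega)$. There are points $\tilde f$ and $\tilde h$ in the affine hulls of $\Theta_p$ and $\Theta_d$ with*

$$\sum_{j\in\tilde{\mathcal B}}\tilde x_j\tilde z_j\Big(1-\frac{\tilde f_j}{\tilde x_j}\Big)^2\le\theta^2\omega,\qquad\sum_{j\in\tilde{\mathcal N}}\tilde x_j\tilde z_j\Big(1-\frac{\tilde h_j}{\tilde z_j}\Big)^2\le\theta^2\omega .$$

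*Proof.* By least squares duality, the square root of the least value of the first sum equals

$$\max\Big\{(\tilde x-\tilde x^*)_{\tilde{\mathcal B}}^T\zeta_{\tilde{\mathcal B}}:\ \zeta\in\operatorname{range}\tilde A^T,\ \sum_{j\in\tilde{\mathcal B}}\frac{\tilde x_j}{\tilde z_j}\zeta_j^2\le1\Big\}.$$

Any such $\zeta$ has $\sqrt\omega\,|\zeta_j|\le\tilde z_j$ on $\tilde{\mathcal B}$. Thus $\tilde z^\pm=\tilde z\pm\sqrt\omega\,\zeta$ form admissible pairs with $\tilde x$, and their dual gaps add up to $2g_d$. By (5),

$$2\sqrt\omega\,(\tilde x-\tilde x^*)_{\tilde{\mathcal B}}^T\zeta_{\tilde{\mathcal B}}=\psi(\tilde x,\tilde z^-)-\psi(\tilde x,\tilde z^+)\le2g_pg_d/\Gamma=2\theta\omega .$$

This proves the first bound. For the second, exchange the primal and dual roles, using $\ker\tilde A$ and the middle expression in (5). □

The following lemma will let us move from the boundary of $\Theta_p$ into its relative interior.

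**LEMMA 3.3.** *Let the iterate be strictly feasible with $g_p<\Delta_p$. Let $\tilde f\in\Theta_p$ and $I=\{j:\tilde f_j=0\}$. Suppose that $\tilde x'$ satisfies the primal equations and*

$$c^Tx'=c^Tx,\qquad\tilde x'_I\ge0,\qquad\tilde z_I^T\tilde x'_I>G.$$

*Then some $\tilde f'\in\Theta_p$ has $\tilde f'_I\ne0$, and the support of $\tilde f'_I$ lies in that of $\tilde x'_I$.*

*Proof.* For small $\varepsilon\in(0,1)$, the point $\tilde f+\varepsilon(\tilde x'-\tilde f)$ is feasible. Write it as

$$(1-\alpha)\tilde f'+\sum_l\alpha_l\tilde p^{\,l},$$

where $\tilde f'$ is optimal, the $\tilde p^{\,l}$ are the nonoptimal vertices, $\alpha_l\ge0$, and $\alpha=\sum_l\alpha_l$. Comparing objective values gives $\sum_l\alpha_lg_p(\tilde p^{\,l})=\varepsilon g_p$, so $\alpha\le\varepsilon$. By (3),

$$\tilde z^T\sum_l\alpha_l\tilde p^{\,l}=\varepsilon g_p+\alpha g_d\le\varepsilon G.$$

On $I$ the decomposition reads $\varepsilon\tilde x'_I=(1-\alpha)\tilde f'_I+\sum_l\alpha_l\tilde p^{\,l}_I$, and all its terms are nonnegative. Both conclusions follow. □

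We also need a well-conditioned basis in the sense of Knuth [10]. The proof is included for its operation count.

**LEMMA 3.4.** *Given $n$ vectors spanning $\mathbf R^q$, $q\ge2$, one can select among them a basis in which all their coordinates lie in $[-2,2]$. This takes $O(nq^2\log q)$ operations.*

*Proof.* Run Gram–Schmidt, always choosing a vector with the longest residual. Let $\rho_1,\dots,\rho_q$ be the chosen lengths. In the resulting orthonormal frame, coordinate $i$ of every vector has absolute value at most $\rho_i$. So no basis has absolute determinant above $q!\prod_i\rho_i$, which is $q!$ times that of the chosen basis.

Now exchange a vector into the basis whenever one of its coordinates exceeds $2$ in absolute value. Each exchange costs $O(nq)$ and more than doubles the absolute determinant. There are therefore at most $\log_2q!$ exchanges. □

Finally, we use the standard elimination known as *purification*. Given weights on $N$ vectors in $\mathbf R^q$, one moves along a linear dependency until some weight reaches a bound, discards that vector, and repeats. If an independent subset is maintained and the other vectors are inserted one at a time, the total cost is $O(Nq^2)$.

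## 4. Mathematical Models and Solution Techniques.

We first consider one projection, for which we bound the threshold by both vertex gaps. We then give a sequence of inexpensive projections that needs only the primal vertex gap.

**4.1. Modified Weighted Projection.** With the variables in $\mathcal L$ and $\mathcal U$ fixed at their bounds, the model of [18] is

$$\min\ \|D^{-1}(\hat x_{\mathcal F}-x_{\mathcal F})\|\quad\text{subject to}\quad A_{\mathcal F}\hat x_{\mathcal F}=b-A_{\mathcal U}u_{\mathcal U},\tag{6}$$

where $D$ is diagonal and $d_{jj}=\min(x_j,u_j-x_j)$. Since $A_{\mathcal F}$ may lack full row rank, we use the following weighted dual model, in the manner of Ye [20]:

$$\min\sum_{j\in\tilde{\mathcal N}}(1-\hat z_j/\tilde z_j)^2\quad\text{over the affine hull of }\Theta_d.\tag{7}$$

Let $(\Delta\tilde x,\Delta\tilde z)$ be the affine scaling direction. It preserves the equations and satisfies $\Delta\tilde x_j/\tilde x_j+\Delta\tilde z_j/\tilde z_j=-1$. We guess the partition by the Tapia indicator [7, 14].

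**THEOREM 4.1.** *Let the iterate be strictly feasible with $G^2\le\Gamma\omega$. Then*

$$\tilde{\mathcal B}=\{j:|\Delta\tilde x_j|/\tilde x_j\le|\Delta\tilde z_j|/\tilde z_j\},$$

*and the solutions of (6) and (7) form a strictly complementary optimal pair. The hypothesis holds if $\omega\ge\gamma\mu$ and*

$$G\le\frac{\gamma}{2n}\min(\Delta_p,\Delta_d).$$

*Proof.* Since $g_pg_d\le G^2/4$, Lemma 3.2 applies with $\theta\le1/4$. The vector $f_{\mathcal F}$ is feasible for (6). For $j\in\mathcal F$, both $j$ and $n+j$ lie in $\tilde{\mathcal B}$, and

$$(f_j-x_j)^2/d_{jj}^2\le(1-\tilde f_j/\tilde x_j)^2+(1-\tilde f_{n+j}/\tilde x_{n+j})^2.$$

So the value of (6) is at most $\theta<1$, which gives $0<\hat x_{\mathcal F}<u_{\mathcal F}$. Likewise the value of (7) is at most $\theta^2<1$, which gives $\hat z_{\tilde{\mathcal N}}>0$.

For the partition, consider the two vectors with components

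$$\sqrt{\tilde z_j/\tilde x_j}\,(\tilde x+\Delta\tilde x-\tilde f)_j\qquad\text{and}\qquad\sqrt{\tilde x_j/\tilde z_j}\,(\tilde z+\Delta\tilde z-\tilde h)_j.$$

They are orthogonal. Their sum has components $\sqrt{\tilde x_j\tilde z_j}\,(1-\tilde f_j/\tilde x_j-\tilde h_j/\tilde z_j)$, so each of them has squared norm at most $2\theta^2\omega$. For $j\in\tilde{\mathcal N}$ this gives

$$|\Delta\tilde z_j/\tilde z_j|=|1+\Delta\tilde x_j/\tilde x_j|\le\sqrt2\,\theta<1/2,$$

and hence $|\Delta\tilde x_j/\tilde x_j|>1/2$. The case $j\in\tilde{\mathcal B}$ is symmetric. The last assertion follows from Lemma 3.1. □

The theorem also contains a threshold of the type (4). For a feasible pair, (5) gives $\psi=\tilde z_{\tilde{\mathcal B}}^T\tilde A_{\tilde{\mathcal B}}^+\tilde A_{\tilde{\mathcal N}}\tilde x_{\tilde{\mathcal N}}$. Applying (3) with optimal partners gives $\tilde x_j\le g_p/\tilde\xi^*$ on $\tilde{\mathcal N}$ and $\tilde z_j\le g_d/\tilde\xi^*$ on $\tilde{\mathcal B}$. Hence

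$$\Gamma\ge\frac{(\tilde\xi^*)^2}{n\|\tilde A_{\tilde{\mathcal B}}^+\tilde A_{\tilde{\mathcal N}}\|}.$$

**4.2. Updated Weighted Projections.** In this subsection we assume only that the iterate is strictly feasible and that $g_p<\Delta_p$.

Purify $x$ to a vertex $f$ with $c^Tf\le c^Tx$. By the assumption, $f$ is optimal. If $g_p=0$, then $x$ is an optimal point strictly inside its bounds. In that case $\mathcal F=\{1,\dots,n\}$, and solving $A^Ty=c$ finishes the task.

So suppose that $g_p>0$. Then $c\notin\operatorname{range}A^T$, and consequently $\mathcal F\ne\{1,\dots,n\}$. Let $q=m+1$ and $K_0=\{j:0<f_j<u_j\}$. Define

$$a_j=\binom{A_j}{c_j}\quad(j\in K_0),\qquad a_j=(x_j-f_j)\binom{A_j}{c_j}\quad(j\notin K_0),\qquad r=\binom{0}{g_p}.$$

The vectors $a_j$ span $\mathbf R^q$. For $K\supseteq K_0$, let $V_K=\operatorname{span}\{a_j:j\in K\}$. Call $\lambda\in\mathbf R^n$ a *$K$-representation* if

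$$\lambda\ge0\qquad\text{and}\qquad\sum_j\lambda_ja_j-r\in V_K.$$

The vector $e$ is a $K_0$-representation, because $A(x-f)=0$ and $c^T(x-f)=g_p$.

**LEMMA 4.2.** *Let $K_0\subseteq K\subseteq\mathcal F$, and let $\lambda$ be a $K$-representation.*

*(a) If $\lambda_j\ge R$, or if $a_j\in V_K$, then $j\in\mathcal F$.*

*(b) Suppose that some optimal $f^K$ lies strictly between its bounds on $K$ and equals $f$ outside $K$. If $\sum_{j\notin K}\lambda_j\ge R$, then the vectors $a_j$ with $j\notin K$ and $\lambda_j>0$ are linearly dependent modulo $V_K$.*

*Proof.* By the definition of a representation, there is a point $x'$ with

$$Ax'=b,\qquad c^Tx'=c^Tx,\qquad x'_j-f_j=\lambda_j(x_j-f_j)\quad(j\notin K).$$

Put $\tilde x'=(x',u-x')$. For $j\notin K$, let $\hat\jmath\in\{j,n+j\}$ be the index with $\tilde f_{\hat\jmath}=0$. Then $\tilde x'_{\hat\jmath}=\lambda_j\tilde x_{\hat\jmath}$, so

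$$\tilde x'_{\hat\jmath}\tilde z_{\hat\jmath}\ge\lambda_j\omega\ge0.\tag{8}$$

The set $\tilde{\mathcal N}$ consists of the indices $\hat\jmath$ with $j\notin\mathcal F$. Thus $(\tilde x',\tilde z)$ is admissible, and Lemma 3.1 gives

$$(\tilde x'_{\tilde{\mathcal N}})^T\tilde z_{\tilde{\mathcal N}}\le g_p+g_pg_d/\Delta_p\le G.$$

By (8), $\lambda_j\le R/2$ for $j\notin\mathcal F$. Next, $c_j-A_j^Ty^*$ vanishes exactly on $\mathcal F$. So $(-y^*,1)$ is orthogonal to $V_K$, but to no $a_j$ with $j\notin\mathcal F$. This proves (a).

For (b), apply Lemma 3.3 to $f^K$ and $x'$. Its hypothesis holds by (8), since $R\omega=2G$. The resulting difference $f'-f^K$ is annihilated by $A$ and by $c^T$. Its restriction to the complement of $K$ is nonzero and is supported where $\lambda>0$. This is the required dependency. □

We now seek either a representation with a large component or a vector orthogonal to $V_K$ that has positive product with every $a_j\notin V_K$. The first enlarges $K$. The second yields a dual solution.

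Choose a basis among the $a_j$ by Lemma 3.4 and work in its coordinates. The basic columns are then the unit vectors, and $\|a_j\|^2\le4q$ for all $j$. Purify the unit weights on the nonbasic columns to a vector $\lambda^0\ge0$ with the same weighted sum and at most $q$ nonzero entries.

The procedure maintains $\lambda$ as the sum of three parts:

- the fixed vector $\lambda^0$;
- weights $\sigma\in\mathbf R^q$ on the basic columns, initially $e$;
- the weights $v_i$ of all *copies* of columns created so far.

Write $a^i$ for the column of copy $i$ and $t_i$ for its initial weight. Only the copies in a working set $J$ have their weights changed. Each of these carries a scale $d_i$, which is an earlier value of $v_i$.

Let $\phi=(CqR)^{-2}$, where $C$ is a sufficiently large absolute constant. To make room for a new copy of $a_j$ with weight $t$, we solve the weighted projection problem

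$$\begin{array}{ll}\text{minimize}&\sum_{i\in J}(\Delta v_i/d_i)^2+\|\Delta\sigma\|^2/\phi^2\\[2pt] \text{subject to}&\sum_{i\in J}\Delta v_i\,a^i+\Delta\sigma+ta_j\in V_K.\end{array}\tag{9}$$

Let the columns of $E$ be a basis of $V_K^\perp$, and set

$$H=\phi^2I+\sum_{i\in J}d_i^2a^i(a^i)^T,\qquad Q=E(E^THE)^{-1}E^T,$$

with $Q=0$ if $V_K=\mathbf R^q$. Then $E^THQ=E^T$, $QHQ=Q$, and $Q\preceq H^{-1}$. The solution of (9) is

$$\Delta v_i=-d_i^2(a^i)^Tp,\qquad\Delta\sigma=-\phi^2p,\qquad\text{where }p=tQa_j,\tag{10}$$

and its objective value is $p^THp=t^2a_j^TQa_j$.

**PROCEDURE 1 (Optimal Face Identification).**

*Step 0.* Set $K=K_0$, $J=\emptyset$, and $\sigma=e$.

*Step 1.* Compute

$$\pi=Q\sum_{i\in J}d_i^2\Big(\frac2{v_i}-\frac1{d_i}\Big)a^i.$$

If $a_j^T\pi>0$ for every $a_j\notin V_K$, stop. Otherwise choose $a_j\notin V_K$ with $a_j^T\pi\le0$.

*Step 2.* Let $t$ be the largest of $R,R/2,R/4,\dots$ with $t^2a_j^TQa_j\le1/16$.

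*Step 3.* Apply the changes (10). Create a copy $i$ of $a_j$ with $v_i=d_i=t_i=t$, and put it in $J$ if $t<R$.

*Step 4.* Remove from $J$ every copy with $v_i<t_i/2$. A removed copy keeps its weight. For every remaining $i\in J$ with $v_i\notin[d_i/2,2d_i]$, reset $d_i=v_i$.

*Step 5.* While some copy has $v_i\ge R$ and $a^i\notin V_K$, add its column index to $K$. Return to Step 1.

**LEMMA 4.3.** *Procedure 1 stops after $O(qL^2)$ passes and $O(qL^2)$ resets. At all times $|J|=O(qL)$, all weights $v_i$ and $\sigma_l$ are positive, and $\lambda$ is a $K$-representation.*

*Proof.* Put $\Lambda=\log(CqR)$. The implied constants below do not depend on $C$.

*Size of the weights.* Step 4 ensures that at Step 1 every $i\in J$ satisfies

$$v_i\ge t_i/2,\qquad d_i\ge t_i/2,\qquad d_i/2\le v_i\le2d_i.$$

Since the value of (9) is at most $1/16$,

$$\sum_{i\in J}(\Delta v_i/v_i)^2\le1/4,\qquad\|\Delta\sigma\|\le\phi/4.\tag{11}$$

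In particular, the $v_i$ stay positive. Once $v_i\ge R$, Step 5 puts $a^i$ in $V_K$. From then on $(a^i)^Tp=0$, so $v_i$ is constant. Hence $v_i\le3R/2$ always.

A copy that enters $J$ has $t<R$. By the maximality of $t$,

$$t^2a_j^TQa_j>1/64.\tag{12}$$

Since $a_j^TQa_j\le4q/\phi^2$, such a copy has $t_i>\phi/(16\sqrt q)$.

*Size of the working set.* At any visit to Step 1, number the members of $J$ as $1,\dots,N$ in order of creation. Let

$$H_l=\phi^2I+\tfrac14\sum_{i\le l}t_i^2a^i(a^i)^T.$$

A removed copy never returns. So copies $1,\dots,l-1$ were in $J$ when copy $l$ was created, and at that time $Q\preceq H^{-1}\preceq H_{l-1}^{-1}$. By (12),

$$\frac{\det H_l}{\det H_{l-1}}=1+\tfrac14t_l^2(a^l)^TH_{l-1}^{-1}a^l>\frac{257}{256}.$$

Also $\operatorname{tr}H_N\le q(\phi^2+NR^2)$. The arithmetic–geometric mean inequality gives

$$(257/256)^{N/q}\le1+NR^2/\phi^2\le(1+N/q)\,qR^2/\phi^2.$$

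Therefore $N=O(q\Lambda)$.

*Number of passes and resets.* Let $h(\tau)=\tau-1-\log\tau\ge0$, and define

$$\Phi=\sum_{i\in J}\Big[\log\frac{2v_i}{t_i}-h\Big(\frac{v_i}{d_i}\Big)\Big].$$

Initially $\Phi=0$. Each term is at most $\log(48R\sqrt q/\phi)=O(\Lambda)$, so $\Phi\le O(q\Lambda^2)$ at every visit to Step 1.

As a function of $v_i$, term $i$ equals $2\log v_i-v_i/d_i$ plus a constant. We use (10), (11), and the inequality $\log(1+\tau)\ge\tau-\tau^2$ for $|\tau|\le1/2$. They show that Step 3 changes the existing terms by at least

$$\sum_{i\in J}\Big(\frac2{v_i}-\frac1{d_i}\Big)\Delta v_i-2\sum_{i\in J}\Big(\frac{\Delta v_i}{v_i}\Big)^2\ \ge\ -t\,a_j^T\pi-\frac12\ \ge\ -\frac12 .$$

If $t<R$, the new copy contributes $\log2$, so Step 3 raises $\Phi$ by more than $1/6$. If $t=R$, Step 5 enlarges $V_K$, and this happens at most $q$ times.

A removal deletes a negative term. A reset raises $\Phi$ by at least $\min(h(1/2),h(2))>1/6$. Step 5 leaves $\Phi$ unchanged. Thus the passes and resets together number $O(q\Lambda^2)$.

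*The representation.* By (11), the total movement of $\sigma$ is $O(q\Lambda^2\phi)$. This is less than $1$ when $C$ is a large enough absolute constant, so $\sigma>0$ throughout. The constraint of (9) preserves the relation $\sum_j\lambda_ja_j-r\in V_K$, and so does enlarging $K$. Finally, $\Lambda=O(L)$ because $q\le R$. □

**LEMMA 4.4.** *The preparation and Procedure 1 together take $O(nm^2L^2+m^3L^3)$ operations.*

*Proof.* The two purifications and Lemma 3.4 cost $O(nq^2\log q)$.

An insertion, removal, or reset changes $H$ by a matrix of rank one and keeps it positive definite. The Sherman–Morrison formula then updates $Q$ in $O(q^2)$ operations. There are $O(qL^2)$ such updates.

Adding a vector $a\notin V_K$ to $V_K$ replaces $Q$ by $Q-Qaa^TQ/(a^TQa)$. One elimination step on all columns, costing $O(nq)$, updates the list of columns in $V_K$. This happens at most $q$ times.

The rest of a pass costs $O(nq+|J|q+q^2+L)=O(nq+q^2L)$. Lemma 4.3 completes the count. □

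**THEOREM 4.5.** *Let the iterate be strictly feasible for (1) and (2), and assume that*

$$c^Tx-\mathrm{opt}<\Delta_p.$$

*(i) The optimal partition, an optimal vertex, and a point in the relative interior of $\Theta_d$ can be computed deterministically in $O(nm^2L^2+m^3L^3)$ arithmetic operations.*

*(ii) With $O(m^4L^2)$ additional operations, one also obtains a point in the relative interior of $\Theta_p$.*

*Neither computation uses the value of $\Delta_p$.*

*Proof.* The case $g_p=0$ was settled above.

(i) Run Procedure 1. By Lemma 4.3, an index $j$ added in Step 5 has $\lambda_j\ge R$ in a $K$-representation. Lemma 4.2(a) and induction give $K\subseteq\mathcal F$. At termination the same lemma gives

$$\bar K:=\{j:a_j\in V_K\}\subseteq\mathcal F.$$

In particular, $\bar K\neq\{1,\dots,n\}$.

Express the final linear functional $\pi$ in the original coordinates as $(-y',\tau)$, and put $\delta=\tau c-A^Ty'$. Since $\pi\perp V_K$, we have $\delta_j=0$ on $\bar K$. The stopping test gives $(x_j-f_j)\delta_j>0$ outside $\bar K$. Therefore

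$$\tau g_p=(x-f)^T\delta>0,$$

and so $\tau>0$. Set

$$\hat y=y'/\tau,\qquad\hat z=\max(\delta,0)/\tau,\qquad\hat w=\max(-\delta,0)/\tau.$$

This point is dual feasible. Outside $\bar K$, we have $\delta_j>0$ when $f_j=0$ and $\delta_j<0$ when $f_j=u_j$. So the point is complementary to $f$, and hence optimal.

Every $j\notin\bar K$ has a positive multiplier, so $\mathcal F\subseteq\bar K$. Thus $\mathcal F=\bar K$, and the signs of $\delta$ give $\mathcal L$ and $\mathcal U$. The support of $(\hat z,\hat w)$ is all of $\tilde{\mathcal N}$, which places the point in the relative interior of $\Theta_d$. Lemma 4.4 bounds the cost.

(ii) We modify Step 5 so as to maintain a point $f^K$ as in Lemma 4.2(b), beginning with $f^{K_0}=f$. Suppose that a copy has $v_i\ge R$ and $a^i\notin V_K$. Let $\lambda'$ be the restriction of $\lambda$ to the columns outside $V_K$. It is a $K$-representation whose entries add up to at least $R$.

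By Lemma 4.2(b), there is a dependency $\eta\ne0$ modulo $V_K$ on the support of $\lambda'$. Choose its sign so that $e^T\eta\ge0$. If $\eta$ has a negative entry, move $\lambda'$ along $\eta$ until an entry vanishes, and repeat. The sum of the entries never decreases, so the lemma continues to apply. The support shrinks each time, so this purification ends with a dependency $\eta\ge0$, $\eta\ne0$.

Set $\xi_j=\eta_j(x_j-f_j)$ outside $K$. Using a basis of $V_K$ drawn from the columns in $K$, complete $\xi$ on $K$ so that $A\xi=0$ and $c^T\xi=0$. Move $f^K$ along $\xi$ by half of the largest feasible step, and add the support of $\eta$ to $K$. The new point has the required property for the new $K$. In particular, $K\subseteq\mathcal F$ still holds.

Repeat this while the condition of Step 5 is met. The proof of Lemma 4.3 uses only that Step 5 enlarges $V_K$ until it contains every column having a copy of weight at least $R$. That lemma and the argument for (i) therefore remain valid.

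Each purification raises $\dim V_K$, so there are at most $q$ of them. The support of $\lambda$ has size at most $2q$ plus the number of passes, which is $O(qL^2)$. Each purification thus costs $O(q^3L^2)$.

At termination, set $\xi_j=x_j-f_j$ on $\bar K\setminus K$ and $\xi_j=0$ outside $\bar K$. Complete $\xi$ on $K$ and take one more half step as above. The result is optimal and lies strictly between its bounds on $\bar K=\mathcal F$. □

**4.3. Infeasible Iterates.** Consider Algorithm 1 of [18], started with $x^0+s^0=u$. Every iterate then satisfies $x+s=u$. Its other residuals are

$$b-Ax=\nu r_p^0,\qquad c-A^Ty-z+w=\nu r_d^0,\qquad0\le\nu\le1.$$

The neighborhood used in [18] gives $\omega\ge\gamma\mu$ and $\nu\le\beta\mu/\mu^0$, where we take $\nu=0$ for a feasible start. We use the familiar big-$M$ construction in the form

$$\min\{c^Tx+M(\nu_1+\nu_2):\ Ax+(\nu_1-\nu_2)r_p^0=b,\ \ 0\le x\le u,\ \ 0\le\nu_1,\nu_2\le4\}.\tag{13}$$

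**PROPOSITION 4.6.** *For such an iterate, let $M\ge\max(\mu,2|y^Tr_p^0|)$ and $M>|(y^*)^Tr_p^0|$. Then the optimal solutions of (13) are those of (1) with $\nu_1=\nu_2=0$, and the two optimal partitions agree on the original variables. Moreover, $(x,y)$ extends to a strictly feasible primal-dual point of (13) whose least product is at least $\gamma\mu$ and whose gap is at most*

$$\Big(2n+16+\frac{\beta(3M+u^T|r_d^0|)}{\mu^0}\Big)\mu.$$

*Proof.* Extend the strictly complementary solution by $\nu_1=\nu_2=0$, with lower-bound multipliers $M\mp(y^*)^Tr_p^0>0$ and zero upper-bound multipliers. The extension is strictly complementary for (13). This proves the first assertion.

For the second, add the positive part of $\nu r_d^0$ to $z$ and its negative part to $w$. This restores dual feasibility, decreases no product, and adds at most $\nu u^T|r_d^0|$ to the gap.

Take $\nu_1=\nu+2\mu/M$ and $\nu_2=2\mu/M$. Give them lower-bound multipliers $M\mp y^Tr_p^0+\mu$ and upper-bound multipliers $\mu$. All equations hold. Each of the four new products is at least $\mu$, and their sum is at most $3M\nu+16\mu$. □

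Theorems 4.1 and 4.5 therefore apply to infeasible iterates, with the vertex gaps of (13) in place of those of (1). If $\{y^k\}$ and $\{\mu^k\}$ are bounded, one $M$ serves for all $k$, and $L$ stays bounded. Model (6) is the same for (13) as for (1), so the guarantee for that projection does not require $M$ to be known. The other computations do require a valid $M$.

## 5. An Example and a Consequence.

The projection (6) can fail arbitrarily far below the threshold of Theorem 4.5, even when it is given the correct partition. For $0<\varepsilon<1/10$, consider

$$\min\{x_3:\ x_1+x_2-x_3=\varepsilon,\ \ 0\le x_1,x_2\le3,\ \ 0\le x_3\le1\}.$$

Every vertex has $x_3\in\{0,1\}$, so $\Delta_p=1$. Also $\mathcal F=\{1,2\}$. For $5\varepsilon<t\le1/2$, take

$$x=\Big(\frac{2(t+\varepsilon)}3,\ \frac{t+\varepsilon}3,\ t\Big),\qquad y=-\frac12,\qquad z=\Big(\frac12+t\Big)e,\qquad w=te.$$

This point is strictly feasible, with $\omega\ge t/6$ and $G\le10t$. Model (6) distributes the correction $-t$ in the ratio $4:1$. Hence

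$$\hat x_1=\frac{2(t+\varepsilon)}3-\frac{4t}5=\frac{10\varepsilon-2t}{15}<0.$$

Along these iterates the projection fails through about $\log_2(1/\varepsilon)$ halvings of the gap. Theorem 4.5 applies to every one of them with $R\le120$, whatever the value of $\varepsilon$.

**COROLLARY 5.1.** *Suppose that $c$ and all vertices of (1) are integral, with $A$ an arbitrary real matrix of rank $m$. Start a feasible short-step path-following method in its neighborhood, with gap $G^0$. Then $O(\sqrt n\log(2+G^0))$ iterations and $O(nm^2\log^3(2n))$ further operations produce the optimal partition and an exact primal-dual solution.*

*Proof.* Integrality gives $\Delta_p\ge1$. A short-step method keeps $\gamma$ bounded below and halves the gap in $O(\sqrt n)$ iterations [20]. Apply Theorem 4.5(i) as soon as $G<1$. □

## 6. Concluding Remarks.

A centered feasible iterate that is better than every nonoptimal vertex determines the optimal face, at the cost of polylogarithmically many dense iterations. The two theorems complement each other. A nonoptimal vertex close to the optimal face can make $\Delta_p$ small even though one projection succeeds, so it is natural to try (6) first and Procedure 1 second.

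The bounds count exact arithmetic operations. We make no claim about bit length or floating-point behavior, and we report no experiments. When $m$ is close to $n$, the $m^4$ term in Theorem 4.5(ii) does not improve on [5]. We have not determined whether the primal relative interior point can be found within the bound of part (i).
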